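# The price of Rectangularity in robust dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust dynamic programming (DP) requires the set of measures associated with a policy to be rectangular. A set that is not rectangular is usually replaced by its rectangular hull. In this paper we determine how much this can cost when information arrives over arbitrarily many epochs. We prove that if the common part of a $d$-dimensional set of measures gives an event mass $a$, then every measure in the hull gives it probability at least $a^{d+1}$, whatever the horizon and the information structure. The best exponent for sets of a given shape is the least parameter $\nu$ of a barrier function, of a kind closely related to those used in interior point methods. It equals $d+1$ for every polytope, and it equals $2$ if and only if the shape is an ellipsoid. When rewards are bounded and the common part has mass $1-\epsilon$, the loss is $\mathcal O(\nu\epsilon\log\frac1{\nu\epsilon})$, and this order is attained. For $\chi^2$ confidence sets we obtain an exact identity for the extreme measures of the hull.

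## 1 Introduction

In robust DP each policy is associated with a set of measures on the space of histories, and is valued by its worst expected reward. Iyengar (2005) showed that the Bellman recursion survives in this setting when the set satisfies the Rectangularity property of Epstein and Schneider (2003). The property says that an adversary's choice of conditional measure at one history does not restrict its choices elsewhere. It can always be enforced by allowing the adversary to combine conditional measures taken from different members of the set. The result is called the *rectangular hull*.

Appendix A of Iyengar (2005) shows that the hull can contradict what the decision maker knows. An urn holds 30 red balls and 60 others, blue or green in unknown proportion. A ball is drawn, and the decision maker learns first whether it is green and then its color. Every possible composition gives red probability $1/3$, but the hull contains a measure that gives it probability $1/9$. The reason is that the adversary gets a fresh copy of the urn at each of the two epochs.

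This example raises a question that does not seem to have been asked. Suppose the color is disclosed slowly, through thousands of noisy and adaptively chosen signals, so that the adversary gets thousands of copies of the urn. Can it drive the probability of red to zero? More generally, does the cost of Rectangularity compound with the horizon?

We show that it does not. No information structure takes the probability of red below $1/9$, so the two-epoch example is already the worst case. In general, the cost is governed by one affine invariant of the set of measures. Let the set be parameterized affinely by a convex body $\Theta\subset\mathbf R^d$, and let $m$ be its *common part*, i.e. the pointwise minimum of its members. We define a number $\nu=\nu(\Theta)$ and prove the following.

(a) Every measure $\mathbf P$ in the hull satisfies $\mathbf P(A)\ge m(A)^{\nu}$ for all events $A$. No smaller exponent works for all sets of shape $\Theta$, even up to a constant factor.

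(b) We always have $2\le\nu\le d+1$. Every polytope attains the upper bound. Ellipsoids, of any dimension, are the only shapes that attain the lower bound.

(c) If $m$ has total mass $1-\epsilon$ and the total reward lies in $[0,1]$, passing to the hull lowers the value by $\mathcal O(\nu\epsilon\log\frac1{\nu\epsilon})$. For simplices neither the factor $\nu$ nor the logarithm can be removed.

Several lines of previous work bear on this question. The hull is defined in Epstein and Schneider (2003), and rectangular sets are studied further by Delbaen (2006) and Shapiro (2016). The closest work is Iancu et al. (2015), who characterize the best factor by which a time-consistent risk measure approximates an inconsistent one on a given scenario tree, and show that it is hard to compute. We ask instead for the worst case over all trees. Nilim and El Ghaoui (2005) compare fixed and time-varying transition matrices under discounting. Wiesemann et al. (2013), Mannor et al. (2016) and Goyal and Grand-Clément (2023) reduce conservatism by weakening Rectangularity, and Schnitzer et al. (2026) construct rectangular relaxations of parametric models. We are not aware of an earlier bound on the hull in terms of dimension alone, or of an earlier link with barrier functions. The tools we borrow are credited where they are used.

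Section 2 introduces barriers and proves the basic inequality. Section 3 shows that the exponent is exact and computes it. Section 4 treats bounded rewards. Section 5 applies the results to robust DP and to confidence sets, and Section 6 lists some open issues.

## 2 Rectangular hulls and barriers

The histories form a finite rooted tree with set of leaves $\Omega$. We write $h'$ for a child of the node $h$, and $\mathbf P(h)$ for the probability of passing through $h$. Actions are added in Section 5.

Let $\Theta\subset\mathbf R^d$, $d\ge1$, be compact and convex with nonempty interior. A *family of shape* $\Theta$ is an affine map $\theta\mapsto\mathbf P_\theta$ from $\Theta$ to the probability measures on $\Omega$. Every set of measures of affine dimension $d$ lies in such a family, namely its closed convex hull. Nodes that have probability zero for all $\theta$ are deleted. For an internal node $h$, let $\mathcal P(h)$ be the closure of
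$$\{\mathbf P_\theta(\cdot\mid h):\theta\in\Theta,\ \mathbf P_\theta(h)>0\}.$$
The rectangular hull $\mathcal R$ consists of all measures obtained by choosing a conditional measure from $\mathcal P(h)$ at each $h$. The *static* and *dynamic* values of a total reward $v:\Omega\to\mathbf R$ are
$$\widehat V=\min_{\theta\in\Theta}\mathbf E^{\mathbf P_\theta}[v],\qquad V=\min_{\mathbf P\in\mathcal R}\mathbf E^{\mathbf P}[v].$$
Clearly $V\le\widehat V$. The common part of the family is the measure $m(\omega)=\min_\theta\mathbf P_\theta(\omega)$.

Let $\mathcal K$ be the cone of nonnegative affine functions on $\Theta$. Its interior $\mathcal K^\circ$ consists of the strictly positive functions. We write $e$ for the constant function $1$.

A *labeled tree* assigns to each node a nonzero $x_h\in\mathcal K$ such that $x_h=\sum_{h'}x_{h'}$ at each internal node. A family is the same as a labeled tree with root label $e$, via $x_h(\theta)=\mathbf P_\theta(h)$. A *pasting* of a labeled tree is a probability measure of the form
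$$\mathbf P(h'\mid h)=\frac{x_{h'}(\theta_h)}{x_h(\theta_h)},\qquad\theta_h\in\operatorname{int}\Theta. \tag{1}$$
All these ratios are positive, and $\mathcal R$ is the closure of the set of pastings.

**Definition 1 (Barrier)** *Let $\nu>1$. A function $f:\mathcal K^\circ\to\mathbf R$ is a $\nu$-barrier for $\Theta$ if*

*(i) $f(\tau x)=f(x)-\nu\log\tau$ for all $\tau>0$, and*

*(ii) $x\mapsto f(x)+\log x(\theta)$ is convex for every $\theta\in\Theta$.*

*The exponent $\nu(\Theta)$ is the infimum of the $\nu$ for which a $\nu$-barrier exists.*

**Remark 1** Every $\nu$-logarithmically homogeneous self-concordant barrier for $\mathcal K$ is a $\nu$-barrier in this sense. For such a function, $f''(x)[z,z]<1$ implies $x\pm z\in\mathcal K^\circ$ (Nesterov and Nemirovskii, 1994, Theorem 2.1.1). Hence $f''(x)[z,z]\ge z(\theta)^2/x(\theta)^2$, which is (ii). The proofs below do not use self-concordance.

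We normalize $f(e)=0$ and put
$$F(x)=\exp(-f(x)/\nu),\qquad G_\theta(x)=\Big(\frac{F(x)^\nu}{x(\theta)}\Big)^{1/(\nu-1)}.$$

**Lemma 1** *Let $f$ be a $\nu$-barrier.*

*(a) On $\mathcal K^\circ$, the functions $F$ and $G_\theta$, $\theta\in\Theta$, are homogeneous of degree one and superadditive, and hence concave.*

*(b) $F$ extends to a homogeneous superadditive function on $\mathcal K$ with $F(x)\ge\min_\theta x(\theta)$. For $\theta\in\operatorname{int}\Theta$, the function $G_\theta$ is superadditive on $\mathcal K\setminus\{0\}$.*

**Proof:** The function $f$ is the sum of the convex functions $f+\log x(\theta)$ and $-\log x(\theta)$. Thus each of $F$ and $G_\theta$ is a positive log-concave function $G$ that is homogeneous of degree one. The convex set $\{G\ge1\}$ contains $x/G(x)$ and $y/G(y)$, and therefore contains $(x+y)/(G(x)+G(y))$. This proves (a).

By (a), $F(x+\eta e)$ is nondecreasing in $\eta>0$. Define $F(x)$ for $x\in\mathcal K$ as its limit when $\eta\downarrow0$. Homogeneity and superadditivity pass to the limit. Finally, if $c=\min_\theta x(\theta)$, then $F(x)\ge F(ce)+F(x-ce)\ge c$. ■

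**Theorem 1 (Hull inequality)** *Let $f$ be a $\nu$-barrier for $\Theta$. Every pasting $\mathbf P$ of a labeled tree with root label $x$ satisfies*
$$\sum_{\omega\in\Omega}\Big(\frac{F(x_\omega)^\nu}{\mathbf P(\omega)}\Big)^{1/(\nu-1)}\le F(x)^{\nu/(\nu-1)}. \tag{2}$$
*Consequently, for every family of shape $\Theta$, every $\mathbf P\in\mathcal R$ and every $v\ge0$,*
$$\mathbf E^{\mathbf P}[v]\ge\Big(\sum_{\omega}m(\omega)\,v(\omega)^{1/\nu}\Big)^{\nu}. \tag{3}$$
*In particular, $\mathbf P(A)\ge m(A)^\nu$ for all $A\subseteq\Omega$.*

**Proof:** Let $\Phi(h)=(F(x_h)^\nu/\mathbf P(h))^{1/(\nu-1)}$. Fix an internal node $h$ and put $c=(x_h(\theta_h)/\mathbf P(h))^{1/(\nu-1)}$. By (1) and Lemma 1,
$$\sum_{h'}\Phi(h')=c\sum_{h'}G_{\theta_h}(x_{h'})\le c\,G_{\theta_h}(x_h)=\Phi(h). \tag{4}$$
Applying (4) from the leaves to the root gives (2).

For a family we have $F(x)=F(e)=1$ and $F(x_\omega)\ge m(\omega)$. Hölder's inequality and (2) give
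$$\sum_\omega m(\omega)v(\omega)^{1/\nu}\le\sum_\omega\big(\mathbf P(\omega)v(\omega)\big)^{1/\nu}\,\Phi(\omega)^{(\nu-1)/\nu}\le\big(\mathbf E^{\mathbf P}[v]\big)^{1/\nu}.$$
This proves (3) for pastings, and it extends to $\mathcal R$ by continuity. ■

For a segment, (2) has a familiar explanation. If $\mathbf P$ follows $\mathbf P_0$ at some nodes and $\mathbf P_1$ at the others, then $\mathbf P_0\mathbf P_1/\mathbf P$ is the probability measure that makes the opposite choices. This is the cut-and-paste identity of communication complexity (see Bar-Yossef et al., 2004). In higher dimensions there is no opposite choice, and $\Theta$ may have infinitely many extreme points. Nevertheless, a barrier always exists.

**Theorem 2 (Dimension bound)** *The function*
$$f(x)=\log\int_\Theta x(\theta)^{-(d+1)}\,d\theta$$
*is a $(d+1)$-barrier for $\Theta$. Hence $\nu(\Theta)\le d+1$.*

**Proof:** Property (i) is immediate. Fix $\theta_0\in\operatorname{int}\Theta$. For a unit vector $u$, let $\rho(u)$ be the distance from $\theta_0$ to the boundary in direction $u$. The derivative of $(r/(\alpha+\beta r))^d$ is $d\alpha r^{d-1}(\alpha+\beta r)^{-(d+1)}$. Integrating in polar coordinates about $\theta_0$, with $\alpha=x(\theta_0)$, we obtain
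$$x(\theta_0)\int_\Theta x(\theta)^{-(d+1)}d\theta=\frac1d\int_{\|u\|=1}\rho(u)^d\;x\big(\theta_0+\rho(u)u\big)^{-d}\,du.$$
Each integrand on the right is log-convex in $x$. By Hölder's inequality, so is the integral. This proves (ii) for interior points, and boundary points follow by continuity. ■

Up to an additive constant, this $f$ is the logarithm of the characteristic function of $\mathcal K$. Güler (1996) identified it, up to scaling, with the universal barrier of Nesterov and Nemirovskii. The bound $\nu(\Theta)\le d+1$ also follows from Remark 1 and the canonical barrier of Hildebrand (2014).

**Corollary 1** *If a set of measures has affine dimension $d\ge1$, every measure in its hull satisfies $\mathbf P(A)\ge m(A)^{d+1}$. Equality is possible for every $d$ and every value $m(A)\in(0,1)$.*

**Proof:** The inequality follows from Theorems 1 and 2. For equality, take an urn with a known fraction $a$ of red balls and $d+1$ other colors in unknown proportions. Ask of each of these colors in turn whether it is the color drawn. At each question, use the composition in which all balls that are not red have the color in question. Each answer is "no" with conditional probability $a$, so red has probability $a^{d+1}$. ■

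The case $d=1$, $a=1/3$ settles the question in the introduction. If the signals have a known law given the color, then all compositions agree on every history that ends in red. Hence $m(\text{red})=1/3$, and the hull gives red probability at least $1/9$.

**Remark 2** Agreement on the total probability of $A$ would not suffice. Let $Y$ be a fair bit, and first observe $X$, which equals $Y$ under one measure and $1-Y$ under another. Both give $\{Y=1\}$ probability $1/2$, but some measure in the hull gives it probability $0$. This is dilation (Seidenfeld and Wasserman, 1993), and here $m=0$.

## 3 The exponent of a convex set

In this section we show that $\nu(\Theta)$ is the exact price of Rectangularity, and compute it for polytopes and ellipsoids. We begin with a lower bound.

**Lemma 2** *Suppose $u_1,\dots,u_k\in\mathcal K$ and $\theta_0,\dots,\theta_k\in\Theta$ satisfy $u_j(\theta_j)>0$ and $u_j(\theta_i)=0$ for $i<j$. Then $\nu(\Theta)\ge k+1$. In particular, $\nu(\Theta)\ge2$ for every $\Theta$.*

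**Proof:** Scale the $u_j$ so that $\sum_ju_j\le1/2$, and let $a\in(0,1/2)$. Consider an urn in which red has probability $a$, color $j\ge1$ has probability $u_j(\theta)$, and color $0$ has the remaining probability. Ask about the colors $0,1,\dots,k$ in this order, and use $\theta_j$ at question $j$.

The first answer is "no" with probability $a$. Answer $j\ge1$ is "no" with conditional probability $a/(a+u_j(\theta_j))$. If a $\nu$-barrier exists, Theorem 1 gives
$$a^\nu\le a^{k+1}\Big/\prod_{j=1}^ku_j(\theta_j).$$
Letting $a\to0$ shows that $\nu\ge k+1$. For the last claim, let $u_1$ be any nonconstant affine function with minimum zero on $\Theta$. ■

The next proof builds a barrier out of the extremal problem itself. This is the method of Burkholder (1984) for sharp martingale inequalities.

**Theorem 3 (Exactness)** *A $\nu(\Theta)$-barrier exists. If $1<\mu<\nu(\Theta)$, then for all $c>0$ and $a\in(0,1)$ there are a family of shape $\Theta$ with $m(\Omega)\ge a$, a measure $\mathbf P\in\mathcal R$ and an event $A$ such that*
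$$\mathbf P(A)<c\;m(A)^\mu.$$

**Proof:** Fix $\mu>1$ and let $\beta=1/(\mu-1)$. For nonzero $x\in\mathcal K$ define
$$H(x)=\sup\sum_\omega\Big(\frac{m_\omega^\mu}{\mathbf P(\omega)}\Big)^{\beta},\qquad m_\omega=\min_\theta x_\omega(\theta),$$
where the supremum is over all labeled trees with root label $x$ and all their pastings. The function $H$ is homogeneous of degree $\mu\beta$. The one-node tree shows that $H>0$ on $\mathcal K^\circ$.

Join two trees under a new root, and use $\theta\in\operatorname{int}\Theta$ at that root. This gives
$$\frac{H(x+y)}{(x+y)(\theta)^\beta}\ge\frac{H(x)}{x(\theta)^\beta}+\frac{H(y)}{y(\theta)^\beta}. \tag{5}$$
In particular $H(x+y)\ge H(x)$.

Suppose $H(e)<\infty$. Then $H$ is finite everywhere, by monotonicity and homogeneity. The function $H(x)/x(\theta)^\beta$ is homogeneous of degree one, so by (5) it is concave. Therefore $f=-(\mu-1)\log H$ satisfies (ii) for interior $\theta$, and by continuity for all $\theta$. Thus $f$ is a $\mu$-barrier.

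For $\mu=\nu(\Theta)$, which is at least $2$, letting $\nu\downarrow\mu$ in (2) gives $H(e)\le1$. This proves the first claim.

For $\mu<\nu(\Theta)$ we must have $H(e)=\infty$. Choose a family and a pasting with
$$Z=\sum_{\omega}\big(m_\omega^\mu/\mathbf P(\omega)\big)^\beta>1.$$
We now iterate this tree. At each leaf with $m_\omega>0$, split $x_\omega$ into $m_\omega e$ and $x_\omega-m_\omega e$, omitting the second part if it is zero. Use any $\theta$ for this split. Below the first part attach a copy of the original tree, with labels multiplied by $m_\omega$ and the same choices $\theta_h$. Continue until there are $k$ generations of copies, and call the resulting common part and pasting $m_k$ and $\mathbf P_k$.

Each word $(\omega_1,\dots,\omega_k)$ with all $m_{\omega_j}>0$ determines a leaf. This leaf has common mass $\prod_jm_{\omega_j}$ and probability at most $\prod_j\mathbf P(\omega_j)$. Group together the words that are permutations of one another. There are at most $(k+1)^{|\Omega|}$ groups, and both products are constant on each. Expanding $Z^k$, we find a group $A$ with
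$$\Big(\frac{m_k(A)^\mu}{\mathbf P_k(A)}\Big)^\beta\ge|A|\prod_{j=1}^k\Big(\frac{m_{\omega_j}^\mu}{\mathbf P(\omega_j)}\Big)^\beta\ge\frac{Z^k}{(k+1)^{|\Omega|}}.$$
The right side tends to infinity with $k$.

Finally, precede the tree by a step that stops with known probability $a$. This makes the common mass at least $a$ and multiplies $m_k(A)^\mu/\mathbf P_k(A)$ by the constant $(1-a)^{\mu-1}$. ■

Since $a$ may be close to one, the full exponent is needed even when the measures in the family are arbitrarily close to one another in total variation.

**Theorem 4 (Polytopes and ellipsoids)**

*(a) If $\Theta$ is a polytope, then $\nu(\Theta)=d+1$.*

*(b) $\nu(\Theta)=2$ if and only if $\Theta$ is an ellipsoid.*

**Proof:** For (a), take faces $\Theta_0\subset\dots\subset\Theta_d=\Theta$ with $\dim\Theta_j=j$. Let $u_j\in\mathcal K$ vanish exactly on $\Theta_{j-1}$. Let $\theta_0$ be the vertex $\Theta_0$, and choose $\theta_j\in\Theta_j\setminus\Theta_{j-1}$. Now apply Lemma 2 and Theorem 2.

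For (b), suppose first that $\Theta$ is an ellipsoid. We may take it to be the unit ball. For $x(\theta)=x_0+z^T\theta$ let
$$Q(x)=x_0^2-\|z\|^2=\min_\theta x(\theta)\cdot\max_\theta x(\theta). \tag{6}$$
The form $Q$ is nonpositive on the subspace $\{x:x(\theta)=0\}$, and is therefore concave on the hyperplane $\{x:x(\theta)=1\}$. Its perspective $Q(x)/x(\theta)$ is then concave on $\mathcal K^\circ$. Hence $-\log Q$ is a $2$-barrier, and Lemma 2 gives $\nu(\Theta)=2$.

Conversely, suppose $\nu(\Theta)=2$. By Theorem 3 there is a $2$-barrier $f$. Put $Q=\exp(-f)$. By Lemma 1, $Q(x)/x(\theta)$ is positive and concave on $\mathcal K^\circ$ for every $\theta$.

Let $L$ be a two-dimensional subspace that meets $\mathcal K^\circ$. Each of the two edges of $\mathcal K\cap L$ lies in the boundary of $\mathcal K$, and so vanishes at some point of $\Theta$. Call these points $\theta_1$ and $\theta_2$. In the coordinates $\xi_i=x(\theta_i)$, the set $\mathcal K^\circ\cap L$ is the open quadrant.

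Let $\psi=Q/(\xi_1\xi_2)$. A positive concave function on a half-line is nondecreasing. Applying this to $Q/\xi_1=\xi_2\psi$ shows that $\psi$ is nondecreasing in $\xi_1$. In the same way it is nondecreasing in $\xi_2$. Since $\psi$ is homogeneous of degree zero, it is constant. Thus
$$Q(x)=\gamma_L\,x(\theta_1)\,x(\theta_2),\qquad x\in\mathcal K^\circ\cap L. \tag{7}$$

By (7), $Q$ is a polynomial of degree at most two on every segment in $\mathcal K^\circ$. Interpolating in one coordinate at a time shows that it is a polynomial on every box in $\mathcal K^\circ$, and hence a single polynomial on this connected set. By homogeneity it is a quadratic form, and by (7) it vanishes on the boundary of $\mathcal K$.

Fix $\theta\in\operatorname{int}\Theta$. On the bounded slice $\{x\in\mathcal K:x(\theta)=1\}$, the function $Q$ is a concave quadratic that is positive inside and zero on the boundary. The slice is therefore an ellipsoid. Hence $\mathcal K$ and its dual are ellipsoidal cones. Since $\Theta$ is a bounded slice of the dual, it is an ellipsoid. ■

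Part (a) parallels the lower bound of Nesterov and Nemirovskii (1994) for self-concordant barriers on polyhedra.

**Remark 3** Suppose $\Theta$ consists of all compositions of an urn that satisfy some linear equations, as in Ellsberg's example. Then the families in Theorem 3 can be produced by signals from this same urn. By Farkas' lemma, each leaf label has the form $x_\omega(\theta)=\sum_cL_{\omega c}\theta(c)$ with $L_{\omega c}\ge0$, where $c$ ranges over the colors. Choose $\eta>0$ with $\eta\sum_\omega L_{\omega c}\le1$ for all $c$. Given color $c$, emit the path $\omega$ with probability $\eta L_{\omega c}$, and otherwise stop at once. This changes $m(A)^\mu/\mathbf P(A)$ by the factor $\eta^{\mu-1}$, which depends on the tree. Applied instead to the fixed tree of Lemma 2, where $\eta$ can be chosen independently of $a$, it shows that the exponent $d+1$ is exact for every such urn.

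## 4 Bounded rewards

Inequality (3) is sharp for rare events. We now consider rewards in $[0,1]$ when the ambiguity is small. Write $\Delta(\mathbf P,q)=\max_A|\mathbf P(A)-q(A)|$, and let $D$ denote relative entropy. We need the following estimate.

**Lemma 3** *Let $q$, $\mathbf S$ and $\mathbf P$ be probability measures on the leaves of a tree, with $D(q\|\mathbf S)\le1$. Suppose that at every internal node with $q(h)>0$,*
$$\mathbf P(\cdot\mid h)=(1-w_h)\,q(\cdot\mid h)+w_h\,\mathbf S(\cdot\mid h),\qquad0\le w_h\le w\le\tfrac12.$$
*Then $\Delta(\mathbf P,q)\le4w$.*

**Proof:** Draw the path from $q$. Sums below run over its internal nodes, and $\mathbf E_h$ denotes expectation given $h$. Let
$$\xi_h=\frac{\mathbf S(h'\mid h)}{q(h'\mid h)}-1,\qquad\zeta_h=\min\{\xi_h,1\}.$$
Then $\mathbf E_h\zeta_h\le\mathbf E_h\xi_h\le0$. Also
$$\xi-\log(1+\xi)=\int_0^\xi\frac{u\,du}{1+u}\ge\frac{\zeta^2}4+\frac{\xi-\zeta}2.$$
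It follows that
$$\mathbf E\sum_h\Big(\tfrac14\mathbf E_h\zeta_h^2+\tfrac12|\mathbf E_h\zeta_h|\Big)\le\mathbf E\sum_h-\log(1+\xi_h)=D(q\|\mathbf S)\le1. \tag{8}$$

Since $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, we have $\log(\mathbf P/q)\ge\sum_h(w_h\zeta_h-w_h^2\zeta_h^2)$. Therefore
$$\Delta(\mathbf P,q)=\mathbf E\Big(1-\frac{\mathbf P}q\Big)^+\le\mathbf E\Big|\sum_hw_h(\zeta_h-\mathbf E_h\zeta_h)\Big|+\mathbf E\sum_h\big(w|\mathbf E_h\zeta_h|+w^2\zeta_h^2\big).$$
By (8), the martingale in the first term has variance at most $4w^2$, and the second term is at most $2w$. ■

**Theorem 5 (Additive loss)** *Consider a family of shape $\Theta$ with $m(\Omega)=1-\epsilon$. Let $\nu=\nu(\Theta)$ and suppose $0<\nu\epsilon\le1/8$. Then for every $v:\Omega\to[0,1]$,*
$$\widehat V-V\le18\,\nu\epsilon\log_2\frac1{\nu\epsilon}. \tag{9}$$

**Proof:** Let $q=m/(1-\epsilon)$. Then $\Delta(\mathbf P_\theta,q)\le\epsilon$ for all $\theta$, so it suffices to bound $\Delta(\mathbf P,q)$ for a pasting $\mathbf P$. We divide the tree into layers according to the ambiguity that has built up, and treat one layer at a time.

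Take a $\nu$-barrier, and let the linear functional $\ell$ be a supergradient of $F$ at $e$. By homogeneity, $\ell(e)=1$ and $0\le F\le\ell$ on $\mathcal K$. For $y\in\mathcal K$ and $\tau>0$, Lemma 1 gives $G_\theta(e+\tau y)\ge1$, so
$$1+\tau y(\theta)\le F(e+\tau y)^\nu\le(1+\tau\ell(y))^\nu.$$
Letting $\tau\downarrow0$, we get $y(\theta)\le\nu\ell(y)$.

At nodes with $m(h)>0$, put
$$y_h=\frac{x_h}{m(h)}-e\in\mathcal K,\qquad s_h=\nu\ell(y_h).$$
Then $y_h(\theta)\le s_h$. Since the labels are additive and $\ell\ge0$ on $\mathcal K$, the process $s_h$ is a nonnegative supermartingale under $q$. It starts at $s_0=\nu\epsilon/(1-\epsilon)\le1/4$.

Let $b_k=2^ks_0$, and let $K$ be the largest integer with $b_K\le1/4$. Assign each node with $m(h)>0$ to the lowest layer $k\le K$ for which the running maximum of $s$ is at most $b_k$. If there is none, assign it to layer $K+1$. The layer never decreases along a path. By the maximal inequality for nonnegative supermartingales, layer $k\ge1$ is entered with $q$-probability at most $2^{1-k}$.

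Let $g$ be a node at which layer $k\le K$ is entered, and put $b=b_k$. Consider the subtree that starts at $g$ and stops on leaving the layer. Give it the labels
$$\tilde x_h=x_h-(1-b)\,m(h)\,e,$$
and let $\mathbf S$ be their pasting with the same choices $\theta_h$ as $\mathbf P$. At internal nodes, $\mathbf P(\cdot\mid h)$ is a mixture of $q(\cdot\mid h)$ and $\mathbf S(\cdot\mid h)$. The weight on the latter is
$$w_h=\frac{b+y_h(\theta_h)}{1+y_h(\theta_h)}\le2b\le\tfrac12.$$
Moreover, $F(\tilde x_h)\ge b\,m(h)$ at every node, and $F(\tilde x_g)\le\ell(\tilde x_g)\le b\,m(g)(1+1/\nu)$. Applying (2) to the subtree gives
$$\mathbf E^{q(\cdot\mid g)}\Big[\Big(\frac{q(\cdot\mid g)}{\mathbf S}\Big)^{1/(\nu-1)}\Big]\le\Big(1+\frac1\nu\Big)^{\nu/(\nu-1)}.$$
By Jensen's inequality, $D(q(\cdot\mid g)\|\mathbf S)\le\nu\log(1+1/\nu)\le1$. Lemma 3 now shows that, on this subtree, $\mathbf P(\cdot\mid g)$ and $q(\cdot\mid g)$ are within distance $8b_k$.

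Let $\mathbf P^k$ follow $q$ in the layers below $k$ and $\mathbf P$ at all other nodes. Then $\mathbf P^0=\mathbf P$ and $\mathbf P^{K+2}=q$. The measures $\mathbf P^k$ and $\mathbf P^{k+1}$ both follow $q$ before layer $k$, and their conditionals differ only within it. Since $b_K>1/8$,
$$\Delta(\mathbf P,q)\le8b_0+\sum_{k=1}^K2^{1-k}\,8b_k+2^{-K}\le16s_0(K+1).$$
Finally, $K+1\le\log_2(1/(\nu\epsilon))-1$. Also $16s_0\le18\nu\epsilon$, because $\epsilon\le1/16$. Adding $\epsilon$ gives (9). ■

Appendix A shows that the order in (9) is attained for simplices of every dimension.

## 5 Consequences for robust dynamic programming

### 5.1 Ambiguous priors over models

Suppose a finite horizon controlled process, with finitely many states and actions, follows one of finitely many known models $c$. The model is drawn once, from an unknown prior $\theta\in\Theta$. A policy $\pi$ induces the family
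$$\mathbf P^\pi_\theta=\sum_c\theta(c)\,\mathbf P^\pi_c.$$
Take the history as the state, and let $\mathcal P(h,a)$ be the closure of the set of predictive distributions obtained from the priors in $\Theta$. These sets do not depend on $\pi$. The robust value $V^\pi$ of Iyengar (2005) is then the dynamic value of Section 2, and his Bellman recursion computes $\sup_\pi V^\pi$.

Let $\underline\theta(c)=\min_{\theta\in\Theta}\theta(c)$, $\epsilon=1-\sum_c\underline\theta(c)$ and $\nu=\nu(\Theta)$.

**Corollary 2** *The following hold for every horizon and every history dependent policy $\pi$.*

*(a) If the total reward $v$ is nonnegative, then $V^\pi\ge\big(\sum_c\underline\theta(c)\,\mathbf E^{\mathbf P^\pi_c}[v^{1/\nu}]\big)^\nu$.*

*(b) If $0\le v\le1$ and $\nu\epsilon\le1/8$, then $\widehat V^\pi-V^\pi$ satisfies (9). So does the difference between the optimal static and dynamic values.*

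*(c) For every model $c$ with $\underline\theta(c)>0$,*
$$\mathbf E^{\mathbf P^\pi_c}\Big[\sum_t\ \sup_{p\in\mathcal P(h_t,a_t)}D\big(\mathbf P_c(\cdot\mid h_t,a_t)\,\big\|\,p\big)\Big]\le\nu\log\frac1{\underline\theta(c)}.$$

**Proof:** The common part dominates $\sum_c\underline\theta(c)\mathbf P^\pi_c$. Thus (a) follows from (3). Part (b) follows from Theorem 5, since its bound increases with $\epsilon$.

For (c), insert $F(x_\omega)\ge\underline\theta(c)\mathbf P^\pi_c(\omega)$ in (2) and apply Jensen's inequality. This gives $D(\mathbf P^\pi_c\|\mathbf P)\le\nu\log(1/\underline\theta(c))$ for all pastings, and by lower semicontinuity on all of $\mathcal R$. Expand the left side by the chain rule, and maximize separately at each node. ■

For a single prior, part (c) holds with factor one and is the classical bound on the cumulative error of Bayesian prediction (Solomonoff, 1978). Thus an adversary that replaces the prior at every epoch inflates this bound by a factor of at most $d+1$. If $\Theta$ is an ellipsoid, the factor is at most $2$.

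### 5.2 Confidence sets

Let $\hat\theta>0$ be an estimate of the composition of an urn with $d+1$ colors. Consider the $\chi^2$ set of Section 4.2 of Iyengar (2005),
$$\Theta=\Big\{\theta:\sum_c\theta(c)=1,\ \sum_c\frac{(\theta(c)-\hat\theta(c))^2}{\hat\theta(c)}\le t\Big\}.$$
Assume $t(1/\hat\theta(c)-1)<1$ for all $c$, so that this ellipsoid lies strictly inside the simplex. The signals have a known law given the color, and each terminal history $\omega$ reveals the color $c(\omega)$. Let $q=\mathbf P_{\hat\theta}$.

**Theorem 6 (Hull of a confidence set)** *Every $\mathbf P\in\mathcal R$ satisfies*
$$\sum_\omega\frac{q(\omega)^2}{\mathbf P(\omega)}\Big(1+t-\frac t{\hat\theta(c(\omega))}\Big)\le1. \tag{10}$$
*Equality holds whenever all signals are binary and $\mathbf P(\cdot\mid h)$ is an endpoint of $\mathcal P(h)$ at every node. If $\hat\theta$ is uniform, (10) reads*
$$\sum_\omega\frac{(\mathbf P(\omega)-q(\omega))^2}{\mathbf P(\omega)}\le\frac{dt}{1-dt}.$$

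**Proof:** The extreme values of $\theta(c)$ on $\Theta$ are $\hat\theta(c)\pm\big(t\hat\theta(c)(1-\hat\theta(c))\big)^{1/2}$, and $x_\omega$ is proportional to $\theta(c(\omega))$. Hence (10) is (2) with $\nu=2$ and $F^2$ given by (6). All labels lie in $\mathcal K^\circ$, so (2) and (4) remain valid for boundary points $\theta_h$.

For equality we examine (4) at a node with two children. If their labels are proportional, equality follows from homogeneity. Otherwise they span a plane $L$ on which (7) holds. On $L$, every functional $x\mapsto x(\theta)$ is a nonnegative combination of $x(\theta_1)$ and $x(\theta_2)$. The endpoints of $\mathcal P(h)$ are therefore obtained from $\theta_1$ and $\theta_2$. For either choice, (7) shows that $G_{\theta_h}$ is linear on $L$, so (4) is an equality. ■

Thus, for a uniform estimate, the hull has exactly the same radius for every binary information structure, however long or noisy it is.

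## 6 Conclusion

We have shown that the worst-case cost of imposing Rectangularity is determined by the shape of the set of measures and does not grow with the horizon. Probabilities guaranteed by the common part are at worst raised to the power $\nu(\Theta)\le d+1$, and the exponent is exact. The dynamic Ellsberg urn is an extremal example in dimension one.

Three issues remain open. First, Remark 1 bounds $\nu(\Theta)$ by the best self-concordance parameter of $\mathcal K$, and we do not know whether the two are always comparable. Second, the exponent is exact over all families of a given shape, but a particular urn whose compositions stay away from the boundary of the simplex may admit a smaller one. Third, we have not computed $\nu(\Theta)$ for relative entropy sets.

## A The logarithm in Theorem 5

There are $d$ coins. With probability $\theta_j$, coin $j$ has two heads and the others are fair. Otherwise all coins are fair. Let $\Theta=\{\theta\ge0:\sum_j\theta_j\le\epsilon\}$, where $4d\epsilon<1$, and let $\mathbf P_0$ be the law under $\theta=0$. Then $m\ge(1-\epsilon)\mathbf P_0$.

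Put $k_0=\lceil\log_2(2d)\rceil$ and $k_1=\lfloor\log_2(1/\epsilon)\rfloor$. The coins are taken in order. Each is tossed until it shows a tail or has shown $k_1+2$ heads. The experiment ends after the first coin whose run of heads has length at least $k_0$, or after the last coin. Call $k$ *good* if $k_0\le k\le k_1$ and $k-k_0$ is even. The reward is the indicator of the event $A$ that the final run has good length.

When coin $j$ has shown a good number $k$ of heads, let the adversary use $\theta_j=\epsilon$. At all other nodes let it use $\theta=0$. Call the resulting measure $\mathbf P$. Telescoping gives
$$\mathbf P_0(A)-\mathbf P(A)=\sum_h\mathbf P(h)\sum_{h'}\big(\mathbf P_0(h'\mid h)-\mathbf P(h'\mid h)\big)\,\mathbf P_0(A\mid h').$$

Fix $j$ and a good $k$. The corresponding nodes have total $\mathbf P$-probability at least $(1-d2^{-k_0})2^{-k}\ge2^{-k}/2$. At these nodes the adversary's posterior probability of a two-headed coin is
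$$\frac{\epsilon2^k}{1-\epsilon+\epsilon2^k}\ge\frac{\epsilon2^k}2.$$
The probability of a tail is therefore lowered by at least $\epsilon2^k/4$. A tail makes $A$ certain, whereas after a head its $\mathbf P_0$-probability is at most $1/2$. So each pair $(j,k)$ contributes at least $\epsilon/16$.

There are at least $\frac12\log_2\frac1{4d\epsilon}$ good values of $k$. Since $\widehat V\ge\mathbf P_0(A)-\epsilon$,
$$\widehat V-V\ge\frac{d\epsilon}{32}\log_2\frac1{4d\epsilon}-\epsilon.$$
Here $\nu(\Theta)=d+1$, so this matches (9) up to an absolute constant once $d\epsilon$ is sufficiently small. The example adapts the doubling martingale that is commonly used to show that the transforms of Burkholder (1966) are unbounded on $L_1$.

## References

Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *J. Comput. System Sci.*, 68(4):702–732.

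Burkholder, D. L. (1966). Martingale transforms. *Ann. Math. Statist.*, 37(6):1494–1504.

Burkholder, D. L. (1984). Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.*, 12(3):647–702.

Delbaen, F. (2006). The structure of m-stable sets and in particular of the set of risk neutral measures. In *Séminaire de Probabilités XXXIX*, pages 215–258. Springer.

Epstein, L. G. and Schneider, M. (2003). Recursive multiple-priors. *J. Econ. Theory*, 113(1):1–31.

Goyal, V. and Grand-Clément, J. (2023). Robust Markov decision processes: Beyond rectangularity. *Math. Oper. Res.*, 48(1):203–226.

Güler, O. (1996). Barrier functions in interior point methods. *Math. Oper. Res.*, 21(4):860–885.

Hildebrand, R. (2014). Canonical barriers on convex cones. *Math. Oper. Res.*, 39(3):841–850.

Iancu, D. A., Petrik, M., and Subramanian, D. (2015). Tight approximations of dynamic risk measures. *Math. Oper. Res.*, 40(3):655–682.

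Iyengar, G. (2005). Robust dynamic programming. *Math. Oper. Res.*, 30(2):257–280. Section numbers refer to CORC Tech Report TR-2002-07, revised May 2004.

Mannor, S., Mebel, O., and Xu, H. (2016). Robust MDPs with $k$-rectangular uncertainty. *Math. Oper. Res.*, 41(4):1484–1509.

Nesterov, Y. and Nemirovskii, A. (1994). *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM.

Nilim, A. and El Ghaoui, L. (2005). Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.*, 53(5):780–798.

Schnitzer, Y., Abate, A., and Parker, D. (2026). Robust parameter learning for uncertain MDPs. arXiv:2605.01339.

Seidenfeld, T. and Wasserman, L. (1993). Dilation for sets of probabilities. *Ann. Statist.*, 21(3):1139–1154.

Shapiro, A. (2016). Rectangular sets of probability measures. *Oper. Res.*, 64(2):528–541.

Solomonoff, R. J. (1978). Complexity-based induction systems: Comparisons and convergence theorems. *IEEE Trans. Inform. Theory*, 24(4):422–432.

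Wiesemann, W., Kuhn, D., and Rustem, B. (2013). Robust Markov decision processes. *Math. Oper. Res.*, 38(1):153–183.
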